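\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{L1 Regression with Barely More Labels than Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active $\ell_1$ regression, a learner knows an $n\times d$ matrix $X$ and must nearly minimize $\norm{X\beta-y}_1$ while reading few entries of $y$. Fewer than $d$ labels give no guarantee, and Lewis weight sampling uses $O(\eps^{-2}d\log d)$ labels to come within a factor $1+\eps$ of optimal. We determine how many labels are needed beyond the first $d$. For $k\le d/2$, we show that $d+k$ nonadaptive queries give an expected approximation factor of $O\big(\frac dk\sqrt{\log(d/k)}\big)$. For $k\ge C\sqrt d\log d$ this is optimal, including the logarithm, even among adaptive algorithms. Altogether, the label complexity at constant failure probability is
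\[
d+\Theta\left(\frac{d}{\eps^2}+\frac{d\sqrt{\log(2+\eps)}}{\eps}\right)
\qquad\text{for all }0<\eps\le c\sqrt{d/\log d}.
\]
\end{abstract}

\section{Introduction}

Let $X\in\R^{n\times d}$ have rows $x_1,\dots,x_n$, and let $y\in\R^n$ be a vector of labels. Least absolute deviation regression asks for a minimizer $\beta^*$ of
\[
f(\beta)=\norm{X\beta-y}_1 .
\]
We write $\OPT=f(\beta^*)$. When each label requires an experiment, the relevant cost is the number of labels read.

\begin{problem}[Active L1 regression]\label{prob}
The learner is given $X$ and may query entries of a fixed, unknown $y$, possibly adaptively. With probability at least $1-\delta$, it must output $\wh\beta$ such that $f(\wh\beta)\le(1+\eps)\OPT$.
\end{problem}

Parulekar, Parulekar and Price \cite{PPP21}, and independently Chen and Derezi\'nski \cite{CD21}, solved this problem for $\eps<1$ with $O(\frac{d}{\eps^2}\log\frac{d}{\eps\delta})$ queries, and with $O(\frac{d\log d}{\eps^2})$ queries for constant $\delta$. Their learner draws a sparse weight vector $s\in\R^n_{\ge0}$ by Lewis weight sampling, reads the labels in its support, and returns the empirical risk minimizer
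\begin{equation}\label{eq:erm}
\wh\beta\in\argmin_\beta\norm{S(X\beta-y)}_1,\qquad S=\mathrm{diag}(s).
\end{equation}

Even noiseless labels require $d$ queries. It is therefore natural to ask what can be done with $1.01d$ labels, or with $d+d^{0.9}$. Independent sampling gives no finite factor with such budgets, because of the coupon collector problem. A bound of the form $O(d/\eps^2)$ says nothing about them either. We show that the estimator \eqref{eq:erm}, with a different distribution of weights, works for every budget above $d$.

\begin{theorem}[Informal]\label{thm:upinf}
For every $k\ge1$, reading $d+k$ nonadaptively chosen labels gives an expected approximation factor of
\[
1+O\left(\sqrt{\frac dk}+\frac dk\sqrt{\log\Big(2+\frac dk\Big)}\right).
\]
\end{theorem}

Thus $1.01d$ labels give a constant factor, and $d+o(d)$ labels give any factor that tends to infinity. Our main contribution is the range $k\le d$, where the second term dominates. That term is tight.

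\begin{theorem}[Informal]\label{thm:lowinf}
For $C\sqrt d\log d\le k\le d/2$, every adaptive algorithm that reads $d+k$ labels has approximation factor $\Omega\big(\frac dk\sqrt{\log(d/k)}\big)$ on some instance.
\end{theorem}

Together with the known $\Omega(d/\eps^2)$ lower bound, these theorems give the formula in the abstract (Corollary~\ref{cor:complexity}). For $\eps<1$, repetition also gives $O(\frac d{\eps^2}\log\frac2\delta)$ labels for every $\delta$ (Corollary~\ref{cor:delta}).

These are bounds on queries, and we do not claim that the weights of Theorem~\ref{thm:upinf} can be sampled efficiently. Appendix~\ref{app:poly} gives a polynomial-time version with factor $O(\frac dk\sqrt{\log d})$, which is still optimal for $C\sqrt d\log d\le k\le d^{0.99}$. We do not determine the optimal factor for $k$ below $C\sqrt d\log d$.

\subsection{Related Work}

\paragraph{Active $\ell_1$ regression:}
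The closest earlier results are those of \cite{PPP21,CD21}. Both papers also prove that $\Omega(d/\eps^2)$ labels are needed for small $\eps$. Musco, Musco, Woodruff and Yasuda \cite{MMWY22} treat all $\ell_p$ losses, with polylogarithmic overhead in the number of labels.

\paragraph{Least squares with few extra labels:}
For the squared loss, Derezi\'nski and Warmuth \cite{DW18} obtain an expected factor $d+1$ from exactly $d$ labels. Chen and Price \cite{CP19} obtain $1+\eps$ from $O(d/\eps)$ labels. Chkifa and Dolbeault \cite{CD23} handle every budget $m\ge d$ by a randomized form of the lower barrier of \cite{BSS12}. Our Lemma~\ref{lem:large} is an $\ell_1$ counterpart of their bound.

\paragraph{Sparsifiers for the $\ell_1$ norm:}
Lewis weight sampling preserves $\norm{X\beta}_1$ within $1\pm\eps$ using $O(d\log d/\eps^2)$ rows \cite{Tal90,CP15}. Reis and Rothvoss \cite{RR26} recently proved that $O(d/\eps^2)$ rows suffice, and Dai and Kosov \cite{DK26} obtained linear-size sparsifiers with equal weights. These theorems use an unspecified constant multiple of $d$ rows, so they do not reach budgets near $d$. We do not use them. In Appendix~\ref{app:large} we do borrow from \cite{RR26} the idea of computing the volume of a Minkowski difference chord by chord. Our control of projections there is in the spirit of the directional variation of \cite{GFL26}.

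\paragraph{Our approach.}
For the upper bound we select rows by a least squares criterion \cite{AB13}, and then repair the selection with $O(k)$ further rows. The repair combines the pigeonhole argument of discrepancy theory \cite{Spe85} with the Sauer--Shelah lemma, which Elton \cite{Elt83} used to find $\ell_1$ structure in normed spaces. The resulting rate has the form of the Carl--Pajor bound on Gelfand numbers \cite{CP88}, but is achieved by rows instead of arbitrary linear functionals. The lower bound uses noise on many geometric scales, as in sparse recovery \cite{DIPW10}. We analyze it with a higher-moment version of the energy method for projections of fractal measures \cite[Chapter 9]{Mat95}.

\section{Preliminaries: Dominating Weights and Row Selection}

Logarithms are natural, and $C,c$ denote positive absolute constants that may change between occurrences. We assume that $X$ has rank $d$ and no zero rows. This loses nothing, since our upper bounds increase with $d$ and zero rows add a constant to $f$. We write $X_T$ for the rows indexed by $T$, $P_F$ for orthogonal projection onto $F$, and $\norm s_0$ for the support size of $s$.

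\begin{definition}[Dominating weights]
A vector $s\in\R^n_{\ge0}$ \emph{dominates} $X$ if $\norm{X\beta}_1\le\norm{SX\beta}_1$ for all $\beta$.
\end{definition}

If $s$ dominates $X$, then the argument of \cite[Appendix A]{PPP21} gives
\begin{equation}\label{eq:dom}
f(\wh\beta)\le\OPT+\norm{SX(\wh\beta-\beta^*)}_1\le\OPT+2\norm{S(X\beta^*-y)}_1 .
\end{equation}

To \emph{split} a row $x$ into $q$ pieces is to replace it by $q$ copies of $x/q$. This does not change $\norm{X\beta}_1$. Weights on the pieces act as a single weight on $x$, equal to their sum divided by $q$. Merging pieces in this way increases neither the support size nor the total weight.

\begin{lemma}[Row selection, \cite{AB13}]\label{lem:select}
Let $X\in\R^{N\times d}$ have rank $d$, and let $1\le h\le N-d$. In polynomial time one can find a set $T$ of $d+h$ rows and a matrix $R$ with $X=RX_T$ and $\norm R_F^2\le Nd/h$.
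\end{lemma}
\begin{proof}
Change basis so that $X^\top X=I$. Start from $T=[N]$ and put $G=X_T^\top X_T$. Deleting row $i$ increases $\tr G^{-1}$ by $x_i^\top G^{-2}x_i/(1-x_i^\top G^{-1}x_i)$. Over $i\in T$, the numerators sum to $\tr G^{-1}$ and the denominators to $|T|-d$. So some deletion multiplies the trace by at most $(|T|-d+1)/(|T|-d)$. At $|T|=d+h$ the trace is at most $d(N-d+1)/(h+1)$. Take $R=XG^{-1}X_T^\top$, for which $\norm R_F^2=\tr G^{-1}$.
\end{proof}

We use three further known results.

\begin{lemma}[Sauer--Shelah \cite{Sau72}]\label{lem:sauer}
If $\mathcal F\subseteq\{\pm1\}^M$ and $|\mathcal F|>\sum_{j\le D}\binom Mj$, then there is $I\subseteq[M]$ with $|I|>D$ on which the members of $\mathcal F$ realize every sign pattern.
\end{lemma}

\begin{lemma}[{Symmetrization and contraction \cite[Lemma 6.3, Theorem 4.12]{LT91}}]\label{lem:contract}
Let $g^1,\dots,g^h$ be independent integrable random vectors, and let $\sigma_t$ be independent uniform signs. For a bounded set $V$ and a convex increasing $\Phi:\R_{\ge0}\to\R_{\ge0}$,
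\[
\E\,\Phi\Big(\frac14\sup_{v\in V}\Big|\sum_t\big(|\ip{g^t}v|-\E|\ip{g^t}v|\big)\Big|\Big)
\le\E\,\Phi\Big(\sup_{v\in V}\Big|\sum_t\sigma_t\ip{g^t}v\Big|\Big).
\]
\end{lemma}

\begin{lemma}[Szarek \cite{Sza91}]\label{lem:szarek}
For $l\le d/2$, the $l$-th smallest singular value of a $d\times d$ matrix with independent $N(0,1)$ entries is at most $Cl/\sqrt d$ with probability at least $1-Ce^{-cl^2}$.
\end{lemma}

\section{Proof Overview}

\begin{theorem}\label{thm:main}
For every $X\in\R^{n\times d}$ and integer $k\ge1$, there is a distribution over $s\in\R^n_{\ge0}$ with $\norm s_0\le d+k$ such that, for every $y$, the estimator \eqref{eq:erm} satisfies
\[
\E f(\wh\beta)\le\left(1+C\sqrt{\frac dk}+C\,\frac dk\sqrt{\log\Big(2+\frac dk\Big)}\right)\OPT .
\]
\end{theorem}

\paragraph{Only the average weight matters.}
By \eqref{eq:dom}, for $k\le d$ it is enough to find random dominating weights with every $\E s_i$ small. By duality this reduces to finding one dominating vector with small average. We need no upper bound on $\norm{SX\beta}_1$, and individual weights may be very large.

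\paragraph{Repairing a least squares selection.}
Lemma~\ref{lem:select}, with $h$ proportional to $k$, gives $X\beta=Rv$ for $v=X_T\beta$. A typical row of $R$ has Euclidean norm $O(\sqrt{d/k})$. Bounding $\norm{Rv}_1$ entry by entry loses another $\sqrt d$. We reduce this loss to $\sqrt{(d/k)\log(2d/k)}$ by keeping $O(k)$ rows of $R$, found by repeated halving. In each step, many sign vectors have small correlation with all the columns. These sign vectors realize every pattern on almost half of the rows, and those rows can be dropped.

\paragraph{Large budgets.}
For $k>d$ we need a factor close to $1$, which \eqref{eq:dom} cannot give. Here we tilt an independent sampling distribution by the volume of a convex body. The labels enter only in the analysis, through a second body in one more dimension.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are constants $C_0,c_1,c_2>0$ such that the following holds for $d\ge2$ and $C_0\sqrt d\log d\le k\le c_1d$. There is $X\in\R^{d^2\times d}$ such that every randomized adaptive algorithm making at most $d+k$ queries satisfies, for some $y$,
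\[
\Pr\left[f(\wh\beta)\le c_2\,\frac dk\sqrt{\log\frac dk}\cdot\OPT\right]\le\frac1{10}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We take $X$ Gaussian and $y=X\beta+r$, with a nearly flat prior on $\beta$. The first $d$ queries, at rows $T$, then reveal almost nothing about $z=r_T$. The other $k$ queries are linear measurements of $z$. Since $X_T$ has $2k$ singular values of size $O(k/\sqrt d)$, the learner must estimate $z$ accurately in $2k$ directions. We give $z$ about $k/\log(d/k)$ entries on each geometric scale. Its $\ell_1$ norm is then small, yet its projections to $2k$ dimensions are as spread out as Gaussians. A martingale argument shows that adaptivity does not overcome this.

\begin{corollary}\label{cor:complexity}
Let $Q(d,\eps)$ be the worst-case number of queries needed for Problem~\ref{prob} with $\delta=1/5$. For all sufficiently large $d$ and all $0<\eps\le c\sqrt{d/\log d}$,
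\[
Q(d,\eps)-d=\Theta\left(\frac d{\eps^2}+\frac{d\sqrt{\log(2+\eps)}}{\eps}\right).
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and Markov's inequality for $f(\wh\beta)-\OPT$. For $\eps$ below a small constant, the lower bound of \cite{PPP21} gives $Q\ge cd/\eps^2\ge2d$, so $Q-d\ge Q/2$. For $\eps$ above a large constant, apply Theorem~\ref{thm:lower} with $k=\lfloor c'd\sqrt{\log\eps}/\eps\rfloor$ for a small constant $c'$. The upper limit on $\eps$ ensures $k\ge C_0\sqrt d\log d$. The remaining values of $\eps$ follow from monotonicity of $Q$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:key}
For $1\le k\le d$, there is a distribution over vectors $s$ that dominate $X$ and have $\norm s_0\le d+k$, such that $\E s_i\le C\frac dk\sqrt{\log(2d/k)}$ for every $i$.
\end{lemma}

\begin{lemma}\label{lem:large}
For every real $m>d$, there is a distribution over $s\in\R^n_{\ge0}$ with $\norm s_0\ge d$ almost surely and $\E\norm s_0\le m$, such that for every $y$,
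\[
\E f(\wh\beta)\le\big(1-\sqrt{d/m}\big)^{-2}\,\OPT .
\]
\end{lemma}

We prove Lemma~\ref{lem:key} in Section~\ref{sec:key} and Lemma~\ref{lem:large} in Appendix~\ref{app:large}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\le d$, use Lemma~\ref{lem:key} and take expectations in \eqref{eq:dom}. For $k>d$, use Lemma~\ref{lem:large} with $m=d+k/2$, so that $\E[f(\wh\beta)-\OPT]\le C\sqrt{d/k}\,\OPT$. Markov's inequality for $\norm s_0-d$ shows that $\norm s_0\le d+k$ with probability at least $1/2$. Conditioning on this event at most doubles the expectation of the nonnegative variable $f(\wh\beta)-\OPT$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:key}

We begin with one halving step.

\begin{lemma}\label{lem:halve}
Let $A\in\R^{M\times m}$, let $1\le h\le m$, and put $L=\sqrt{2\log(32m^2/h^2)}$. There are $J\subseteq[M]$ and $\lambda\in\R^m_{\ge0}$ with
\[
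|J|\le\frac M2+\sqrt{hM},\qquad\sum_i\lambda_i\le2L\sqrt m\,\norm A_F,
\]
such that $\norm{Av}_1\le2\norm{A_Jv}_1+\sum_i\lambda_i|v_i|$ for all $v\in\R^m$.
\end{lemma}
\begin{proof}
Let $c_i$ be the Euclidean norm of column $i$. For uniform $\sigma\in\{\pm1\}^M$, define
\[
b_i=\left\lfloor\frac{|(A^\top\sigma)_i|}{Lc_i}\right\rfloor,
\]
with $b_i=0$ if $c_i=0$. Hoeffding's inequality gives
\[
\E b_i^2\le2\sum_{j\ge1}(2j-1)e^{-j^2L^2/2}\le4e^{-L^2/2}=\frac{h^2}{8m^2}.
\]
So at least half of all $\sigma$ have $\sum_ib_i\le\sum_ib_i^2\le B$, where $B=\lfloor h^2/(4m)\rfloor$. The number of nonnegative integer vectors with sum at most $B$ is
\[
\binom{m+B}{B}=\sum_j\binom mj\binom Bj\le\sum_j\frac{(mB)^j}{(j!)^2}\le e^{2\sqrt{mB}}\le e^h .
\]
Hence some $b$ with $\norm b_2^2\le B\le m$ is shared by a family $\mathcal F$ of at least $2^{M-1}e^{-h}>2^Me^{-2h}$ sign vectors. Set $\lambda_i=Lc_i(b_i+1)$. Then $|(A^\top\sigma)_i|\le\lambda_i$ for all $\sigma\in\mathcal F$, and Cauchy--Schwarz gives $\sum_i\lambda_i\le2L\sqrt m\,\norm A_F$.

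For $D=M/2-\sqrt{hM}$, Hoeffding's inequality gives $\sum_{j\le D}\binom Mj\le2^Me^{-2h}$. Let $I$ be the set from Lemma~\ref{lem:sauer}, and let $J$ be its complement. Given $v$, choose $\sigma\in\mathcal F$ that agrees with the signs of $Av$ on $I$. Then
\[
\norm{A_Iv}_1-\norm{A_Jv}_1\le\ip{\sigma}{Av}\le\sum_i\lambda_i|v_i| .
\]
Adding $2\norm{A_Jv}_1$ to both sides finishes the proof.
\end{proof}

\begin{lemma}\label{lem:avg}
For $1\le k\le d$, every $X\in\R^{N\times d}$ of rank $d$ has a dominating vector $s$ with $\norm s_0\le d+k$ and $\sum_is_i\le KN$, where $K=C\frac dk\sqrt{\log(2d/k)}$.
\end{lemma}
\begin{proof}
If $N\le d+k$, take all weights equal to $1$. If $k<65$, take $d$ rows with the largest absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Giving each of them weight $N$ is then enough.

In the remaining case put $h=\lfloor k/65\rfloor$, $m=d+h$ and $\zeta=\sqrt{d/h}$.

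\paragraph{Selecting the first $d+h$ rows.}
Take $T$ and $R$ from Lemma~\ref{lem:select}. The rows $R_j$ satisfy $\sum_j\norm{R_j}_2\le\sqrt N\norm R_F\le N\zeta$. Split $R_j$ into $\lfloor\norm{R_j}_2/\zeta\rfloor+1$ pieces. The resulting matrix $A_0$ has at most $2N$ rows, each of norm at most $\zeta$. For $v=X_T\beta$, the entries of $A_0v$ are pieces of the entries of $X\beta$, and $\norm{A_0v}_1=\norm{X\beta}_1$.

\paragraph{Halving repeatedly.}
Let $M_0=2N$ and $M_{t+1}=M_t/2+\sqrt{hM_t}$. While $M_t>64h$, we have $M_{t+1}\le\frac58M_t$. Let $p$ be the first index with $M_p\le64h$. Then
\begin{equation}\label{eq:geom}
\sum_{t<p}\sqrt{\frac h{M_t}}\le\frac{1/8}{1-\sqrt{5/8}}\le1,
\qquad
2^tM_t=M_0\prod_{j<t}\Big(1+2\sqrt{\frac h{M_j}}\Big)\le15N\quad(t\le p).
\end{equation}
For $t<p$, apply Lemma~\ref{lem:halve} to $A_t$. This gives a vector $\lambda^t$ and a row submatrix $A_{t+1}$, which by induction has at most $M_{t+1}$ rows. Chaining the inequalities,
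\[
\norm{X\beta}_1\le2^p\norm{A_pX_T\beta}_1+\sum_{i\in T}\Big(\sum_{t<p}2^t\lambda^t_i\Big)|x_i^\top\beta| .
\]

\paragraph{Adding up the weights.}
After merging pieces, the right side is $\norm{SX\beta}_1$ for a vector $s$ with $\norm s_0\le64h+m\le d+k$. By \eqref{eq:geom} and $\norm{A_t}_F\le\zeta\sqrt{M_t}$,
\[
\sum_is_i\le2^pM_p+\sum_{t<p}2^t\cdot2L\zeta\sqrt{mM_t}
\le15N+30NL\zeta\sqrt m\sum_{t<p}M_t^{-1/2}
\le15N+30NL\frac{\sqrt{dm}}h .
\]
Since $m\le2d$ and $h\ge k/130$, this is at most $KN$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\mathcal W$ be the set of dominating vectors with support size at most $d+k$. Let $a$ be any probability vector on $[n]$. Split row $j$ into $n_j=\lfloor na_j\rfloor+1$ pieces, giving $N\le2n$ rows. Apply Lemma~\ref{lem:avg} and merge the pieces. Since $a_j/n_j\le1/n$, we obtain $s\in\mathcal W$ with $\ip as\le KN/n\le2K$.

Suppose the convex hull of $\mathcal W$ were disjoint from $\{s\in\R^n:s_i<3K\text{ for all }i\}$. A separating hyperplane would give a probability vector $a$ with $\ip as\ge3K$ for all $s\in\mathcal W$, a contradiction. So some finite mixture of members of $\mathcal W$ has $\E s_i<3K$ for every $i$.
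\end{proof}

\appendix

\section{A polynomial-time variant}\label{app:poly}

\begin{theorem}
For $2\le k\le d$, one can draw $s$ with $\norm s_0\le d+k$ in polynomially many real arithmetic operations, so that for every $y$ the estimator \eqref{eq:erm} satisfies $f(\wh\beta)\le C\frac dk\sqrt{\log d}\cdot\OPT$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
We replace the two existence arguments of Section~\ref{sec:key}.

\paragraph{Sampling instead of halving.}
Consider a matrix with $N>d+k$ rows; otherwise unit weights suffice. Put $h=\lfloor k/2\rfloor$ and define $m$, $\zeta$ and $A_0$ as in Lemma~\ref{lem:avg}. Let $M\le2N$ be the number of rows of $A_0$, let $g$ be a uniformly random row, and let $g^1,\dots,g^h$ be independent copies of $g$. Put $c_i^2=\E g_i^2$, ignoring zero columns, so that $\sum_ic_i\le\zeta\sqrt m$.

Let $\Lambda=\log(100m)$ and $\theta=\sqrt{\Lambda/h}$. Obtain $\bar g$ from $g$ by zeroing the coordinates with $|g_i|>c_i/\theta$. Then $\E|g_i-\bar g_i|\le\theta c_i$. Let
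\[
\Delta=\sup_{\sum_ic_i|v_i|\le1}\Big|\sum_t\big(|\ip{\bar g^t}v|-\E|\ip{\bar g}v|\big)\Big| .
\]
By Lemma~\ref{lem:contract} and the bound $\cosh x\le1+x^2$ for $|x|\le1$,
\[
\E e^{\theta\Delta/4}\le2\sum_i\big(\E\cosh(\theta\bar g_i/c_i)\big)^h\le2me^\Lambda .
\]
So $\Delta\le8\theta h$ with probability at least $0.98$. In that case, for all $v$,
\[
\frac1M\norm{A_0v}_1\le\frac1h\sum_t|\ip{g^t}v|+\sum_i\Big(9\theta c_i+\frac1h\sum_t|g_i^t-\bar g_i^t|\Big)|v_i| .
\]
Multiplying the right side by $M$ defines weights on at most $d+2h$ rows. Their expected sum is at most $2N(1+10\theta\zeta\sqrt m)$. Put $K'=100(1+10\theta\zeta\sqrt m)=O(\frac dk\sqrt{\log d})$, and replace the weights by zero if their sum exceeds $K'N$. The result is dominating with probability at least $0.96$.

\paragraph{Multiplicative weights instead of separation.}
Given a probability vector $a$, split and merge as in the proof of Lemma~\ref{lem:key}. This produces $s$ with $\ip as\le2K'$ and $\max_js_j\le2nK'$, which dominates $X$ with probability at least $0.96$. Do this for $q=\lceil n\log n\rceil$ rounds, using in round $t$ the vector $a$ proportional to $\exp(\sum_{t'<t}s^{t'}_j/(2nK'))$. The sum of these exponentials grows by a factor at most $1+2/n$ per round, since $e^x\le1+2x$ on $[0,1]$. Hence $\frac1q\sum_ts_j^t\le6K'$ for every $j$.

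Output the vector from a uniformly random round. It has $\E s_j\le6K'$ and dominates $X$ with probability at least $0.96$. Now apply \eqref{eq:dom} and Markov's inequality.
\end{proof}

\section{Proof for large budgets}\label{app:large}

Write $|B|$ for the volume of a compact convex set $B$, which may be empty, and write $h_B$ for its support function. Let $I_v$ be the segment $[-v,v]$, and let $B\ominus tI_v=\{g:g+tI_v\subseteq B\}$. For $v\ne0$, let $\partial_vB$ be $2\norm v_2$ times the volume of the projection of $B$ to $v^\perp$. Thus $|B+uI_v|=|B|+u\,\partial_vB$. For $u>0$ and $t\ge0$ define
\[
\mathcal R^v_{u,t}B=
\begin{cases}(B\ominus tI_v)+uI_v&\text{if }t<1,\\ B\ominus I_v&\text{if }t\ge1.\end{cases}
\]
This operation is monotone in $B$ and preserves symmetry about the origin. For every linear map $\pi$, the definition gives
\begin{equation}\label{eq:proj}
\pi(\mathcal R^v_{u,t}B)\subseteq\mathcal R^{\pi v}_{u,t}(\pi B).
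\end{equation}
If $\mathcal R^v_{u,t}B$ is nonempty, it also gives
\begin{equation}\label{eq:supp}
h_{\mathcal R^v_{u,t}B}(w)\le h_B(w)+(s-1)|\ip vw|,\qquad\text{where } s=(u+1-t)\mathbf 1[t<1].
\end{equation}

\begin{lemma}\label{lem:vol}
If $t$ is exponential with mean $u$, then $\E|\mathcal R^v_{u,t}B|=|B|$, and $\E\,\partial_w(\mathcal R^v_{u,t}B)\le\partial_wB$ for every $w\ne0$.
\end{lemma}
\begin{proof}
For $v=0$ the operation is the identity. Otherwise it acts separately on each line parallel to $v$. Consider a chord of length $\ell$, in units of $2\norm v_2$. Its expected new length is
\begin{equation}\label{eq:chord}
\int_0^{\min(\ell,1)}\frac{e^{-t/u}}u(\ell-t+u)\,dt+e^{-1/u}(\ell-1)_+=\ell,
\end{equation}
because the integrand is the derivative of $-(\ell-t)e^{-t/u}$. Integrating over lines proves the first claim. The second follows from \eqref{eq:proj} and the first claim applied in $w^\perp$.
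\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Let $Z=\sum_iI_{x_i}$ and $\tau_i=\partial_{x_i}Z/|Z|>0$. The volume $|\sum_ia_iI_{x_i}|$ is a homogeneous polynomial of degree $d$ in $a\ge0$, so Euler's identity gives $\sum_i\tau_i=d$. Put
\[
\eta=\sqrt{d/m},\qquad u_i=\frac{\eta^2}{(1-\eta)\tau_i}.
\]
Let $t_i$ be independent exponentials with means $u_i$, and define
\[
s_i=(u_i+1-t_i)\mathbf 1[t_i<1],\qquad B_0=\eta Z,\qquad B_i=\mathcal R^{x_i}_{u_i,t_i}B_{i-1}.
\]
By Lemma~\ref{lem:vol}, $|B_i|$ is a martingale. The learner draws $(t_i)$ from the measure $\mathbb Q$ with density $|B_n|/|B_0|$ relative to this product measure. Below, $\E$ without a subscript refers to the product measure.

\paragraph{Support and weights.}
When $t_i<1$, we have $|B_i|\le|B_{i-1}|+u_i\partial_{x_i}B_{i-1}$. Lemma~\ref{lem:vol} gives $\E\,\partial_{x_i}B_{i-1}\le\partial_{x_i}B_0=\tau_i|B_0|/\eta$. So for any $\phi\ge0$ supported on $[0,1)$,
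\[
\E_{\mathbb Q}\phi(t_i)=\frac{\E[\phi(t_i)|B_i|]}{|B_0|}\le\Big(1+\frac{u_i\tau_i}\eta\Big)\E\phi(t_i)=\frac{\E\phi(t_i)}{1-\eta}.
\]
Now $\Pr[t_i<1]\le1/u_i$, and $\E s_i=1$ by \eqref{eq:chord} with $\ell=1$. Therefore
\[
\E_{\mathbb Q}\norm s_0\le\frac d{\eta^2}=m,\qquad\E_{\mathbb Q}s_i\le\frac1{1-\eta}.
\]
If $B_n$ is nonempty, it contains the origin, and \eqref{eq:supp} gives
\begin{equation}\label{eq:onesided}
\norm{SX\beta}_1\ge(1-\eta)\norm{X\beta}_1\qquad\text{for all }\beta.
\end{equation}
This holds $\mathbb Q$-almost surely and forces $\norm s_0\ge d$.

\paragraph{Lifting the labels.}
Fix $y$ and put
\[
F(\beta)=\norm{S(X\beta-y)}_1-(1-\eta)f(\beta),\qquad M=\sum_i(u_i+2)|y_i| .
\]
By \eqref{eq:onesided}, $\inf F\ge-M$ whenever $B_n$ is nonempty. In $\R^{d+1}$, let $x_i'=(x_i,-y_i)$ and
\[
B'_0=\eta\sum_iI_{x'_i}+MI_{e_{d+1}},\qquad B'_i=\mathcal R^{x'_i}_{u_i,t_i}B'_{i-1}.
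\]
By \eqref{eq:proj}, the projection of $B_n'$ to $\R^d$ lies in $B_n$. If $B_n'$ is nonempty, \eqref{eq:supp} bounds its support function at $\pm(\beta,1)$ by $M+F(\beta)$. So each of its chords in direction $e_{d+1}$ has length at most $2(M+\inf F)$. Using Lemma~\ref{lem:vol} again,
\[
2M|B_0|\le|B_0'|=\E|B_n'|\le2|B_0|\,\E_{\mathbb Q}[M+\inf F].
\]
Thus $\E_{\mathbb Q}\inf F\ge0$. Finally,
\[
(1-\eta)f(\wh\beta)\le\norm{S(X\wh\beta-y)}_1-\inf F\le\norm{S(X\beta^*-y)}_1-\inf F,
\]
and the right side has $\mathbb Q$-expectation at most $\OPT/(1-\eta)$.
\end{proof}

\begin{corollary}\label{cor:delta}
For $0<\eps,\delta<1$, Problem~\ref{prob} can be solved with $O(\frac d{\eps^2}\log\frac2\delta)$ nonadaptive queries.
\end{corollary}
\begin{proof}
We may assume $\eps\le1/2$. Run Theorem~\ref{thm:main} independently $q=\lceil\log_2(2/\delta)\rceil$ times with $k=O(d/\eps^2)$. With probability at least $1-\delta/2$, some output $\beta'$ has $f(\beta')\le(1+\eps)\OPT$.

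We select among the outputs by estimating differences of losses, as in \cite{PPP21,CD21}. The $\ell_1$ Lewis weights $w_i$ sum to $d$ and satisfy $|x_i^\top b|\le w_i\norm{Xb}_1$ for all $b$ \cite{CP15}. Sample fresh rows with probabilities $w_i/d$. For two outputs with difference $b$, the one-sample unbiased estimate of their loss difference is bounded by $d\norm{Xb}_1$ and has second moment at most $d\norm{Xb}_1^2$. By Bernstein's inequality, $O(\frac d{\eps^2}\log\frac{2q}\delta)$ samples estimate all these differences within $\eps\norm{Xb}_1$, with probability at least $1-\delta/2$. The empirically best output $\wh\beta$ then has $f(\wh\beta)\le f(\beta')+\eps(f(\wh\beta)+f(\beta'))$. Rearrange and rescale $\eps$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Take $C_0$ large and $c_1$ small, which forces $d$ to be large. The constants $C$ below do not depend on these choices. Set
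\[
n=d^2,\qquad l=2k,\qquad\kappa=\left\lceil\frac{200k}{\log(d/k)}\right\rceil,\qquad\rho=\frac d\kappa,\qquad L=\lfloor\log\rho\rfloor .
\]
Then $\kappa$ is large, $\kappa\le k$ and $\rho\ge d/k\ge1024$. Also $L\ge\frac12\log(d/k)$, so $\kappa L\ge48\,l$.

\subsection{The noise}

Each noise coordinate is an independent copy of $e^{-\rho U}$, with $U$ uniform on $[0,1]$. This variable has density $1/(\rho x)$ on $[e^{-\rho},1]$, and its $j$-th moment is at most $1/(j\rho)$. Define
\[
\mathcal Z=\Big\{z\in\R^d:\ \norm z_2^2\le\kappa,\quad\#\{j:z_j\ge e^{-2t}\}\ge\kappa t\ \text{ for }t=1,\dots,L\Big\}.
\]
For $d$ independent coordinates, $\norm z_2^2$ has mean at most $\kappa/2$ and variance at most $\kappa/4$. The $t$-th count is binomial with mean $2\kappa t$. By the Chebyshev and Chernoff inequalities,
\[
\Pr[z\in\mathcal Z]\ge1-\frac1\kappa-\sum_{t\ge1}e^{-\kappa t/4}\ge0.99 .
\]
Let $\mu$ be the law of $z$ conditioned on $\mathcal Z$. It has a bounded density.

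\begin{lemma}\label{lem:dist}
For every affine subspace $W$ of dimension at most $l$, we have $\E_\mu\dist(z,W)^{-l}\le(C/\sqrt\kappa)^l$.
\end{lemma}
\begin{proof}
Fix $w\in\mathcal Z$ and an integer $t\ge1$. Choose $M=\kappa\min(t,L)$ coordinates with $w_j\ge e^{-2t}$. If $\norm{z-w}_2\le e^{-4t}\sqrt\kappa$, then at least $M/2$ of them satisfy $|z_j-w_j|\le2e^{-4t}$. On each of these intervals the noise density is at most $2e^{2t}/\rho$. So before conditioning on $\mathcal Z$, the events are independent and each has probability at most $8e^{-2t}/\rho$. Therefore
\[
\Pr\big[\norm{z-w}_2\le e^{-4t}\sqrt\kappa\big]\le\Big(\frac{32e^{-2t}}\rho\Big)^{M/2}\le e^{-M(t+L/4)}\le e^{-\kappa tL/4}\le(e^{-4t})^{3l}.
\]
A ball that meets $\mathcal Z$ lies in a ball of twice the radius centered in $\mathcal Z$. Hence, for every $\gamma>0$, every ball of radius $\gamma\sqrt\kappa$ has $\mu$-measure at most $(C\gamma)^{3l}$.

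The projection of $\mathcal Z$ to $W$ lies in a ball of radius $\sqrt\kappa$ in $W$. So for $\gamma\le1$, the points of $\mathcal Z$ within $\gamma\sqrt\kappa$ of $W$ are covered by $(3/\gamma)^l$ balls of radius $2\gamma\sqrt\kappa$. It follows that $\mu\{\dist(z,W)\le\gamma\sqrt\kappa\}\le(C\gamma)^{2l}$ for all $\gamma>0$. Integrating this tail bound proves the lemma.
\end{proof}

For an $l$-dimensional subspace $F$, let $p_F$ be the density of $P_Fz$ under $\mu$. With $V_\gamma$ the volume of an $l$-dimensional ball of radius $\gamma$, we use the version given by Lebesgue differentiation:
\[
p_F(w)=\liminf_{j\to\infty}\frac{\mu\{z:\norm{P_Fz-w}_2\le1/j\}}{V_{1/j}} .
\]

\begin{lemma}\label{lem:density}
For fixed $z$ and a uniformly random $l$-dimensional subspace $F$,
\[
\Pr\big[p_F(P_Fz)>(C\sqrt\rho)^l\big]\le e^{-l^2}.
\]
\end{lemma}
\begin{proof}
Draw $z_1,\dots,z_l$ independently from $\mu$. Put $b_j=z_j-z$, and let $\delta_j$ be the distance from $b_j$ to the span of $b_1,\dots,b_{j-1}$. Realize $F$ as the row space of an $l\times d$ standard Gaussian matrix $G$. The operator norm of $G$ is independent of $F$ and is at most $4\sqrt d$ with probability at least $1/2$. Given $Gb_1,\dots,Gb_{j-1}$, the vector $Gb_j$ is Gaussian with covariance $\delta_j^2I$. Hence
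\[
\Pr_F\big[\norm{P_Fb_j}_2\le\gamma\ \forall j\big]
\le2\Pr_G\big[\norm{Gb_j}_2\le4\gamma\sqrt d\ \forall j\big]
\le2\prod_{j=1}^lV_\gamma\Big(\frac{4\sqrt d}{\delta_j}\Big)^l .
\]
Average over $z_l,\dots,z_1$ in this order, using Lemma~\ref{lem:dist} each time. Dividing by $V_\gamma^l$ and applying Fatou's lemma gives $\E_F\,p_F(P_Fz)^l\le(C\sqrt\rho)^{l^2}$. Now use Markov's inequality.
\end{proof}

Given orthonormal vectors $\theta_1,\dots,\theta_k$, write $\omega_t=\ip{\theta_t}z$. For $t\le k+1$, let $m_t$ and $\Sigma_t$ be the mean and covariance of $\mu$ conditioned on $\omega_1,\dots,\omega_{t-1}$. We define them by restricting the density of $\mu$ to the corresponding affine subspace, and set them to zero if the restriction has zero mass. They depend only on $(\theta_i,\omega_i)_{i<t}$, and $\tr\Sigma_t\le\kappa$. Let $\Sigma_t'$ be obtained from $\Sigma_t$ by zeroing the eigenvalues larger than $\lambda=\kappa/\sqrt d$.

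\begin{lemma}\label{lem:lowvar}
For fixed $z$ and a uniformly random orthonormal sequence $\theta_1,\dots,\theta_k$,
\[
\Pr\Big[\sum_{t\le k}\theta_t^\top\Sigma_t'\theta_t>16k/\rho\Big]\le e^{-k\sqrt d}.
\]
\end{lemma}
\begin{proof}
Condition on $\theta_1,\dots,\theta_{t-1}$. Then $\Sigma_t'$ is fixed, and $\theta_t$ is distributed as the direction of a standard Gaussian vector $g$ in a subspace of dimension at least $d/2$. Apply Jensen's inequality to $\norm g_2^2$, and then use $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$:
\[
\E\exp\Big(\frac d{8\lambda}\theta_t^\top\Sigma_t'\theta_t\Big)\le\E\exp\Big(\frac{g^\top\Sigma_t'g}{4\lambda}\Big)\le\exp\Big(\frac{\tr\Sigma_t'}{2\lambda}\Big)\le e^{\sqrt d/2}.
\]
Multiply these conditional bounds and apply Markov's inequality, noting that $\frac d{8\lambda}\cdot\frac{16k}\rho=2k\sqrt d$.
\end{proof}

\subsection{The design}

A \emph{query sequence} $J=(T,j_1,\dots,j_k)$ is a list of $d+k$ distinct rows, of which the first $d$ form $T$. There are at most $n^{2d}=e^{4d\log d}$ query sequences. With each we associate:
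\begin{itemize}
\item the Gram--Schmidt orthonormalization $\theta_1,\dots,\theta_k$ of $X_T^{-\top}x_{j_1},\dots,X_T^{-\top}x_{j_k}$;
\item the span $E_T$ of the left singular vectors of $X_T$ for its $2k$ smallest singular values;
\item the spaces $H_J=E_T\cap\{\theta_1,\dots,\theta_k\}^\perp$ and $F_J=\mathrm{span}(\theta_1,\dots,\theta_k)\oplus H_J$.
\end{itemize}
For Gaussian $X$, these are almost surely well defined, with $\dim H_J=k$ and $\dim F_J=l$.

\begin{lemma}\label{lem:design}
There is $X\in\R^{n\times d}$ for which these objects are defined, have these dimensions, and satisfy:
\begin{enumerate}
\item[(i)] $\norm{Xb}_1\ge n\norm b_2/2$ for all $b$;
\item[(ii)] $\norm{P_{E_T}X_Tb}_2\le Ck\norm b_2/\sqrt d$ for all $T$ and $b$;
\item[(iii)] with probability at least $0.99$ over $z\sim\mu$, every query sequence $J$ has
\begin{equation}\label{eq:good}
p_{F_J}(P_{F_J}z)\le(C\sqrt\rho)^{2k}\qquad\text{and}\qquad\sum_{t\le k}\theta_t^\top\Sigma_t'\theta_t\le16k/\rho .
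\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ have independent $N(0,1)$ entries. Lemma~\ref{lem:contract} gives
\[
\E\sup_{\norm b_2=1}\Big|\norm{Xb}_1-n\sqrt{2/\pi}\Big|\le4\sqrt{nd},
\]
so (i) fails with probability $O(d^{-1/2})$. By Lemma~\ref{lem:szarek}, (ii) fails with probability at most $Ce^{4d\log d-ck^2}\le0.01$.

For (iii), fix $J$. Replacing $X_T$ by $OX_T$, for an orthogonal matrix $O$, preserves the law of $X$ and rotates every $\theta_t$ and $F_J$ by $O$. So both the sequence $(\theta_t)$ and the subspace $F_J$ are uniformly distributed. By Lemmas~\ref{lem:density} and~\ref{lem:lowvar}, the probability over independent $X$ and $z$ that \eqref{eq:good} fails for some $J$ is at most
\[
e^{4d\log d}\big(e^{-4k^2}+e^{-k\sqrt d}\big)\le10^{-4}.
\]
By Markov's inequality, (iii) fails with probability at most $0.01$ over $X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

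Fix $X$ from Lemma~\ref{lem:design}. Let $y=X\beta+r$, where $r$ has $n$ independent noise coordinates and $\beta\sim N(0,\Lambda^2I)$ is independent of $r$. Put $\alpha=c_2\frac dk\sqrt{\log(d/k)}$. Once $c_2$ is fixed, a small enough $c_1$ ensures $\alpha\ge1$.

Call a run successful if $f(\wh\beta)\le\alpha\,\OPT$. By averaging, it suffices to bound the success probability of a deterministic algorithm on this random $y$. We may assume that it makes exactly $d+k$ distinct queries.

\paragraph{The first $d$ queries.}
Their answers $a\in\R^d$ determine the list $T=T(a)$ of queried rows. Given $r$, the density of $a$ on the set $\{a:T(a)=T\}$ equals that of $X_T\beta+r_T$. So the total variation distance between this law and the corresponding law for $r=0$ is at most
\[
\sum_Td_{\mathrm{TV}}\big(N(X_T^{-1}r_T,\Lambda^2I),\,N(0,\Lambda^2I)\big).
\]
For large $\Lambda$, depending only on $X$, this is at most $0.01$ for all $r\in[0,1]^n$. At a cost of $0.01$ in probability, we may thus assume that $a$ and $r$ are independent, with $\beta=X_T^{-1}(a-r_T)$.

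With probability at least $0.99$, we have $\OPT\le\norm r_1\le100n/\rho$. In that case success and (i) imply
\begin{equation}\label{eq:close}
\norm{\wh\beta-\beta}_2\le\frac2n(\alpha+1)\norm r_1\le\frac{400\alpha}\rho .
\end{equation}
It remains to bound the probability that $\norm{\wh\beta-\beta}_2\le400\alpha/\rho$. Condition on $a$ and on the noise outside $T$. At a further cost of $0.01$, assume that $z=r_T$ has law $\mu$.

\paragraph{The remaining queries.}
The label of a row $j\notin T$ is a fixed constant minus $\ip{X_T^{-\top}x_j}z$. So the algorithm chooses $\theta_t$ as a function of $\omega_1,\dots,\omega_{t-1}$ and then observes $\omega_t=\ip{\theta_t}z$. Its query sequence $J$ and the vector $\wh z=a-X_T\wh\beta$ are functions of $\omega\in\R^k$. Since $z-\wh z=X_T(\wh\beta-\beta)$ and $H_J\subseteq E_T$, property (ii) and \eqref{eq:close} give
\begin{equation}\label{eq:ball}
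\norm{P_{H_J}(z-\wh z)}_2\le R,\qquad\text{where }R=\frac{C\alpha k}{\rho\sqrt d}.
\end{equation}

Fix an orthonormal basis of each $H_J$, and let $\xi\in\R^k$ be the coordinates of $P_{H_J}z$. The possible values of $\omega$ fall into finitely many sets on which $J$ is constant. On each, $(\omega,\xi)$ is a fixed orthogonal projection of $z$. So the density of $(\omega,\xi)$ at its realized value is $p_{F_J}(P_{F_J}z)$. The same argument for prefixes of $\omega$ shows that $m_t$ and $\Sigma_t$, evaluated along the realized sequence, are the conditional mean and covariance of $z$ given $\omega_{<t}$.

\paragraph{The answers lie in a set of small volume.}
Put $v_t=\theta_t^\top\Sigma_t\theta_t$ and $v_t'=\theta_t^\top\Sigma_t'\theta_t$. Call step $t$ \emph{exceptional} if $v_t>2v_t'$. At such a step,
\[
\norm{\Sigma_t\theta_t}_2^2\ge\lambda(v_t-v_t')\ge\lambda v_t/2 .
\]
At every step,
\[
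\Sigma_t\theta_t=\E\big[(m_{t+1}-m_t)(\omega_t-\ip{\theta_t}{m_t})\mid\omega_{<t}\big],
\]
so Cauchy--Schwarz gives $\norm{\Sigma_t\theta_t}_2^2\le v_t\,\E[\norm{m_{t+1}-m_t}_2^2\mid\omega_{<t}]$. This conditional expectation is therefore at least $\lambda/2$ at each exceptional step. The martingale $m_t$ satisfies $\sum_t\E\norm{m_{t+1}-m_t}_2^2\le\kappa$. Hence the expected number of exceptional steps is at most $2\kappa/\lambda=2\sqrt d$.

Let $\bar v_t=v_t+1/\rho$. By (iii) and two applications of Markov's inequality, the following hold together with probability at least $0.97$: the bounds \eqref{eq:good} are satisfied, there are at most $200\sqrt d$ exceptional steps, and
\[
\sum_t\frac{(\omega_t-\ip{\theta_t}{m_t})^2}{\bar v_t}\le100k .
\]
Call this event $\mathcal G$. Since $\rho v_t\le\rho\kappa=d$ and $k\ge\sqrt d\log d$, on $\mathcal G$ we have
\[
\prod_t(\rho\bar v_t)\le(1+d)^{200\sqrt d}\exp\Big(2\rho\sum_tv_t'\Big)\le C^k .
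\]
The quantities $\theta_t$, $m_t$ and $\bar v_t$ depend only on $\omega_{<t}$. Therefore
\[
q(\omega)=\prod_{t=1}^k\frac1{\sqrt{2\pi\bar v_t}}\exp\Big(-\frac{(\omega_t-\ip{\theta_t}{m_t})^2}{2\bar v_t}\Big)
\]
is a probability density on $\R^k$. On $\mathcal G$, the vector $\omega$ lies in $\Omega=\{q\ge(\sqrt\rho/C)^k\}$, and $\vol(\Omega)\le(C/\sqrt\rho)^k$.

\paragraph{Comparing volume and density.}
If $\mathcal G$ and \eqref{eq:ball} both hold, then $\omega\in\Omega$, and $\xi$ lies in a ball of radius $R$ determined by $\omega$. This ball has volume at most $(CR/\sqrt k)^k$. The density of $(\omega,\xi)$ at the realized point is at most $(C\sqrt\rho)^{2k}$. So the probability that both events hold is at most
\[
(C\sqrt\rho)^{2k}\Big(\frac C{\sqrt\rho}\Big)^k\Big(\frac{CR}{\sqrt k}\Big)^k
\le\Big(\frac{C\alpha\sqrt{k\kappa}}d\Big)^k\le(Cc_2)^k\le0.01
\]
for a small enough $c_2$. Adding the discarded probabilities, which total $0.06$, the algorithm succeeds with probability less than $1/10$. \qed

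\end{document}
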